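# Higher Order Scalar Problems in the Calculus of Variations with Arbitrary Obstacles: Du Bois-Reymond Estimate and Regularity of Minimizers

Claude

*Autonomous unpublished manuscript*

We study the minimization of $\int_a^b\Lambda(t,x,\dots,x^{(N)})\,\mathrm dt$, $N\ge2$, over real valued arcs with prescribed end data such that $x(t)\in K(t)$, where each $K(t)$ is a closed interval. Nothing is assumed about the dependence of $K$ on $t$, and there is no constraint qualification. The Lagrangian is locally Lipschitz, grows at least linearly in the last variable, and satisfies a Tonelli-Morrey condition in $(t,x,\dots,x^{(N-2)})$ only. In the last variable it is either superlinear, or convex and subject to a weaker growth condition. We prove that the $N$-th derivative of a minimizer is unbounded near a point only if the same is true of every admissible arc. If one admissible arc is in $W^{N,\infty}$, then all minimizers satisfy a $W^{N,\infty}$ bound in terms of that arc, independently of the obstacles, and in the convex case minimizers exist. The main tool is an estimate of the Du Bois-Reymond energy which does not involve the size of the multiplier of the constraint. Regularity fails for vector valued arcs, for simultaneous constraints on $x$ and $\dot x$, and for Lagrangians that are merely measurable in time.

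*Keywords:* Calculus of variations, higher order problems, state constraints, Tonelli set, Erdmann-Du Bois-Reymond condition, total positivity.

*2020 Mathematics Subject Classification:* 49N60, 49K15, 49J05, 41A15.

## 1. Introduction

The subject of this paper is the state constrained problem

$$
(\mathrm{CV})\quad\begin{cases}\text{Minimize } I(x):=\displaystyle\int_a^b\Lambda\big(t,\mathbf x(t),x^{(N)}(t)\big)\,\mathrm dt\\[1mm] \text{over arcs } x\in W^{N,1}([a,b],\mathbb R)\text{ such that}\\ \mathbf x(a)=X_a,\quad \mathbf x(b)=X_b,\quad x(t)\in K(t)\ \text{ for all } t\in[a,b],\end{cases}
$$

where $N\ge 2$, $\mathbf x:=(x,\dot x,\dots,x^{(N-1)})$, and $\Lambda=\Lambda(t,x_0,\dots,x_{N-1},\xi)$ is real valued. Each $K(t)$ is a closed interval, which may be unbounded or a single point. The map $t\mapsto K(t)$ is arbitrary. Thus (CV) covers obstacles which are irregular or touch each other, as well as interpolation on any subset of $[a,b]$. An arc satisfying the constraints is called *admissible*.

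The direct method produces minimizers in $W^{N,1}$, whereas the classical necessary conditions and numerical schemes call for a bounded $N$-th derivative. One therefore wants to determine the *Tonelli set* $\mathcal T(x)$ of a minimizer: the set of points of $[a,b]$ in no neighborhood of which $x^{(N)}$ is essentially bounded.

For problems without state constraints, Clarke and Vinter [8] proved, under the existence hypotheses and local Lipschitz continuity, that the Tonelli set is empty if the partial derivatives of $\Lambda$ in $x_0,\dots,x_{N-1}$ are integrable along the minimizer. Some such condition is needed even in the autonomous case [16]. Gavriel, Lopes and Vinter [10, 11] showed that $x_{N-1}$ can be traded for $t$ in this list. From a condition of the latter kind, Bernis, Bettiol and Mariconda [1] derived an Erdmann-Du Bois-Reymond equation, and with it regularity for Borel, nonconvex and extended valued Lagrangians of slow growth. Their hypotheses bound the subgradients of $\Lambda$ in $x_0$, and so exclude an active constraint on $x$.

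For $N=1$, state constraints and obstacles are treated in [2, 14], among others. For $N\ge2$ one may turn to regularity theorems for state constrained control problems, such as [3, 9]. These rest on inward pointing or linear independence conditions, which control the multiplier of the constraint. In (CV) the multiplier need not even be a measure (Example 3.7).

The closest result we know without any such condition belongs to approximation theory. For $\Lambda=\xi^2$ and finitely many interpolation conditions, a bound on the $N$-th derivative which is independent of the constraints amounts to de Boor's conjecture on the orthogonal spline projector. It was proved by Shadrin [17]; see [12] for a shorter proof and [13] for continuous weights and Chebyshevian splines. These are theorems about linear operators.

Our main contribution is to show that obstacles create no singularities other than the unavoidable ones. We assume that $\Lambda$ is locally Lipschitz, grows at least linearly in $\xi$, and satisfies a Tonelli-Morrey condition in $(t,x_0,\dots,x_{N-2})$. We also assume that it is either superlinear in $\xi$, or convex in $\xi$ with the slow growth allowed in [1]. Then:

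(a) The Tonelli set of every minimizer equals the intersection of the Tonelli sets of all admissible arcs. In particular it does not depend on $\Lambda$.

(b) If some admissible arc $g$ is in $W^{N,\infty}$, then all minimizers are bounded in $W^{N,\infty}$ in terms of $\Lambda$ and $\|g\|_{W^{N,\infty}}$, independently of $K$.

(c) In the convex case, such an arc $g$ also ensures that minimizers exist, even under linear growth, and that there is no Lavrentiev gap.

These hypotheses on $\Lambda$ are stronger than those of [1], and we do not treat merely Borel Lagrangians. It is essential, however, that they are of the type used in [1, 10]: under the hypotheses of [8] the result is false (Example 3.8).

The proof combines the Du Bois-Reymond equation with total positivity. From Shadrin [17] we take the idea of comparing with an oscillating function that vanishes at the knots, and of bounding that function from below through a first integral. Here the comparison functions are built from the minimizer itself. They are infinitesimal versions of the time reparameterizations of $x^{(N-1)}$ used in [1, 10]. Their first integral is monotone rather than constant, and it jumps by exactly the energy to be estimated.

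**Notation.** We write $X=(x_0,\dots,x_{N-1})$, $r_+=\max(r,0)$, and $\Lambda[x]$ for the function $t\mapsto\Lambda(t,\mathbf x(t),x^{(N)}(t))$. An arc $x$ *lies between* $g$ and $z$ if $\min(g,z)\le x\le\max(g,z)$ everywhere. The *end data* of $x$ are $\mathbf x(a)$ and $\mathbf x(b)$. The convex subdifferential in $\xi$ is $\partial_\xi$, and $\partial^C$ is the Clarke generalized gradient. The length of an interval $U$ is $|U|$, and $U<U'$ means that $U$ lies entirely to the left of $U'$. Minimizers are global.

## 2. Hypotheses

The first two hypotheses are in force in all our results on (CV).

**Hypothesis (L).** The function $\Lambda:[a,b]\times\mathbb R^N\times\mathbb R\to\mathbb R$ is locally Lipschitz, and $\Lambda(t,X,\xi)\ge\nu|\xi|-\nu'$ for some $\nu>0$ and $\nu'\in\mathbb R$.

**Hypothesis (S).** For every bounded set $\mathcal X\subset\mathbb R^N$ there is $c_{\mathcal X}$ such that
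$$|\partial_t\Lambda|+\sum_{j=0}^{N-2}|\partial_{x_j}\Lambda|\le c_{\mathcal X}(1+|\Lambda|)\quad\text{a.e. on }[a,b]\times\mathcal X\times\mathbb R .$$

**The growth assumptions.** We use one of the following.

(G) $\Lambda$ is convex in $\xi$, and $p\xi-\Lambda(t,X,\xi)\to+\infty$ as $|\xi|\to\infty$, uniformly for $p\in\partial_\xi\Lambda(t,X,\xi)$, $t\in[a,b]$ and $X$ in bounded sets.

(C) $\Lambda(t,X,\xi)/|\xi|\to+\infty$ as $|\xi|\to\infty$, uniformly for $t\in[a,b]$ and $X$ in bounded sets. No convexity is required.

**Remark 2.1.** After adding a constant to $\Lambda$ we may, and in the proofs do, assume that $\Lambda\ge1+\nu|\xi|$. Then (S) says that $\log\Lambda$ is Lipschitz in $(t,x_0,\dots,x_{N-2})$, uniformly for $X$ bounded and $\xi\in\mathbb R$. The growth of $\partial_{x_{N-1}}\Lambda$ is unrestricted. For instance, $\xi^2+x_{N-1}^2e^{\xi^2}$ is allowed.

**Remark 2.2.** Condition (G) is the convex form of the growth condition of [1]; see [5, 6] for $N=1$. A convex Lagrangian satisfying (L) and (C) satisfies (G), because $p\xi-\Lambda\ge|p|-\max_\pm\Lambda(t,X,\pm1)$ and $|p|\ge(\Lambda(t,X,\xi)-\Lambda(t,X,0))/|\xi|$. An example of linear growth is $h(t,X)(|\xi|-\log(1+|\xi|))$, with $h\ge1$ locally Lipschitz.

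## 3. Main results

### 3.1. A Du Bois-Reymond type estimate

Let $(t_j)_{j\in\mathbb Z}$ be a strictly increasing sequence of *nodes*, and let $\Omega:=\,]\inf t_j,\sup t_j[$. We call the intervals $]t_j,t_{j+1}[$ *cells*. Let $\varepsilon$ be a function equal alternately to $1$ and $-1$ on consecutive cells.

**Theorem 3.1.** *Let $N\ge2$, $u\in L^\infty(\Omega)$, $w\in W^{N,\infty}_{\rm loc}(\Omega)$, $q\in W^{N-1,\infty}_{\rm loc}(\Omega)$, and let $H\ge0$ be Lipschitz with compact support in $\Omega$. Assume that, for some $B,\Pi>0$:*

(a) *$\dot H=uq$ a.e., $u=0$ a.e. on $\{H=0\}$, and on each component of $\{H>0\}$ either $u>0$ a.e. or $u<0$ a.e.;*

(b) *$\varepsilon w\ge0$ and $(-1)^{N-1}\varepsilon q^{(N-1)}\ge0$ a.e.;*

(c) *$|w^{(N)}-u|\le B$ and $H\le\Pi|u|$ a.e., and $\int_{t_j}^{t_{j+1}}|q|\le\Pi$ for every $j$.*

*Then $\|H\|_\infty\le C_NB\Pi$, where $C_N$ depends only on $N$.*

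In the application, $H$ is the excess of the energy of a minimizer over a fixed level, and $w$ is its deviation from an admissible arc. The function $q^{(N-1)}$ is the multiplier of the constraint, and only its sign is used.

### 3.2. Regularity results

The next theorem says that any arc can be regularized, without increasing the cost, by moving it pointwise towards a regular one.

**Theorem 3.2.** *Assume* (L), (S) *and* (G). *For every $M>0$ there is $R_0$, depending only on $\Lambda,N,a,b,M$, with the following property. Let $g\in W^{N,\infty}$ and $z\in W^{N,1}$ have the same end data, with $\|g\|_{W^{N,\infty}}\le M$ and $I(z)\le M$. Then there is an arc $x\in W^{N,\infty}$ with the same end data, lying between $g$ and $z$, such that*
$$\|x^{(N)}\|_\infty\le R_0,\qquad I(x)+\int_a^b(x-z)^2\,\mathrm dt\le I(z).\tag{1}$$

**Theorem 3.3.** *Assume* (L), (S), *and either* (G) *or* (C). *Let $x_*$ be a minimizer for* (CV).

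(i) *If an admissible arc $g$ satisfies $\|g\|_{W^{N,\infty}}\le M$, then $\|x_*^{(N)}\|_\infty$ is bounded by a constant depending only on $\Lambda,N,a,b,M$.*

(ii) *In every case,*
$$\mathcal T(x_*)=\bigcap_{g\ \text{admissible}}\mathcal T(g).$$

**Corollary 3.4.** *Assume* (L), (S) *and* (G), *and that some admissible arc belongs to $W^{N,\infty}$. Then* (CV) *has a minimizer, and every minimizer belongs to $W^{N,\infty}$. In particular, the infima of $I$ over the admissible arcs of $W^{N,1}$ and of $W^{N,\infty}$ coincide.*

**Remark 3.5.** Take $\Lambda=\xi^2$, with $K(t)=\{g(t)\}$ on a finite set and $K(t)=\mathbb R$ elsewhere. Then $x_*^{(N)}$ is the orthogonal projection of $g^{(N)}$ onto the splines of degree $N-1$ with these knots. This special case of Theorem 3.3(i) is Shadrin's theorem [17], which our proof does not use.

**Remark 3.6.** Under (L), (S) and (G), the bound of Theorem 3.3(i) persists if we add to $\Lambda$ a Borel function $V(t,x_0)\in[0,+\infty]$ which vanishes at $x_0=g(t)$ and is monotone in $x_0$ on each side of $g(t)$. Indeed, the replacement in Theorem 3.2 does not increase the added term.

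### 3.3. Examples

**Example 3.7.** (*The $N$-th derivative need not be continuous.*) Let $N=2$, $\Lambda=\xi^2$ and $K(t)=[-t^2,t^2]$ on $[-1,1]$, with the end data of $x_*(t)=t|t|/2$. There are $C^\infty$ admissible arcs. Every admissible arc has $\mathbf x(0)=0$, and $x_*$ minimizes on each half interval for these data. So $x_*$ is the minimizer, $\ddot x_*$ jumps, and the multiplier $x_*^{(4)}$ is not a measure.

**Example 3.8.** (*Measurability in time is not enough.*) Let $N=2$, $[a,b]=[0,1]$ and $\tau_j=8^{-j}$, $j\ge0$. Choose a positive step function $\omega$ with
$$\int_0^1\omega(s)(3s-2)\left(1-\tfrac54s\right)\mathrm ds=0,$$
which is possible because the polynomial changes sign. On $[\tau_{j+1},\tau_j]$ put $s=(t-\tau_{j+1})/(\tau_j-\tau_{j+1})$, $p(t)=(-2)^j(3s-2)$ and $\Lambda=\xi^2/\omega(s)$. Define $x_*\in W^{2,2}$ by $\ddot x_*=\omega(s)p$ and $\mathbf x_*(0)=0$.

By the choice of $\omega$, the second divided differences of $x_*$ at the $\tau_j$ vanish, so $x_*(\tau_j)=0$. Take $K(\tau_j)=\{0\}$, $K=\mathbb R$ elsewhere, and the end data of $x_*$. If $x_*+v$ is admissible with finite cost, then
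$$\int_{\tau_j}^1p\ddot v=-p(\tau_j)\dot v(\tau_j)=O(2^j8^{-j/2})\to0 .$$
Hence $x_*$ is the minimizer. Its second derivative is unbounded, although smooth admissible arcs exist and $\Lambda$ does not depend on $X$.

**Example 3.9.** (*Two derivatives, or two components.*) Minimize $\int_{-1}^1|x^{(N)}|^2$ with the end data of $g$, under one of the following sets of conditions on $w=x-g$, where $h>0$ is small:

(i) $N=3$, $x$ is scalar, $w(\pm h)=0$ and $\dot w(h^{3/2})=0$;

(ii) $N=2$, $x$ takes values in $\mathbb R^2$, $w_1(\pm h)=0$ and $w_1(0)=h^{3/2}w_2(0)$.

Then $x_*^{(N)}$ is the orthogonal projection of $g^{(N)}$ onto $S_h+\mathbb R\phi_h$. Here $S_h$ is spanned by the polynomials of degree less than $N$ and by $(t\pm h)_+^{N-1}$, the latter multiplied by $e_1$ in case (ii). In the two cases respectively,
$$h\phi_h=\frac{(t+h)_+^2-(t-h)_+^2}{4h}-(t-h^{3/2})_+,\qquad h\phi_h=\frac{(t+h)_++(t-h)_+}{2}\,e_1-t_+(e_1-h^{3/2}e_2).$$
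Thus $\phi_h=f_h+\sqrt h\,f$, where $f_h$ is supported in $[-h,h]$ and $\|f_h\|_\infty$ stays between two positive constants. In case (i) $f=1_{\{t>0\}}$, and in case (ii) $f=t_+e_2$.

As $h\to0$, $S_h$ has a uniformly bounded basis converging in $L^2$ to a basis of a space $S$ which does not contain $f$. Let $g^{(N)}$ be the component of $f$ orthogonal to $S$, and let $\phi_h^\perp$ be the component of $\phi_h$ orthogonal to $S_h$. Then
$$\phi_h^\perp=f_h+O(\sqrt h),\qquad\|\phi_h^\perp\|_2^2=O(h),\qquad\langle g^{(N)},\phi_h^\perp\rangle\sim\sqrt h\,\|g^{(N)}\|_2^2 .$$
Therefore $\|x_*^{(N)}\|_\infty\to\infty$. Now place rescaled copies, with $h\to0$, on a sequence of disjoint closed intervals, and impose $x=g$ elsewhere. In each case we obtain a convex problem with an admissible arc in $W^{N,\infty}$ and a minimizer outside $W^{N,\infty}$.

## 4. Proof of Theorem 3.1

In this section $C$ denotes constants depending only on $N$. We say that $a_1,\dots,a_n$ *alternate with last sign* $\eta\in\{\pm1\}$ if $\eta(-1)^{n-i}a_i\ge0$ for all $i$. They alternate *strictly* if moreover none of them vanishes.

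### 4.1. Divided differences

Given points $s_1<s_2<\cdots$, let $D_i^ky$ be the divided difference of $y$ at $s_i,\dots,s_{i+k}$. Thus $D^0_iy=y(s_i)$ and
$$D_i^ky=\frac{D_{i+1}^{k-1}y-D_i^{k-1}y}{s_{i+k}-s_i}.\tag{2}$$
If the differences of order $k-1$ alternate (strictly), then so do those of order $k$, with the same last sign, and there is no cancellation in (2).

For $k\ge1$ we have $D_i^ky=\int Q_iy^{(k)}$, where $Q_i\ge0$ is a B-spline with integral $1/k!$. It is positive on $]s_i,s_{i+k}[$, which we call its support, and zero elsewhere. We need the following classical facts.

**Lemma 4.1.** *Let $s_1<\dots<s_{n+k}$, and let $F_1<\dots<F_{n'}$ be open intervals with $n'\le n$.*

(i) *If $n'=n$, $v\in L^1$ is positive a.e. on every $F_l$, and $F_i$ meets the support of $Q_i$ for every $i$, then $\det\big(\int_{F_l}vQ_i\big)_{i,l}>0$.*

(ii) *Suppose that $y^{(k)}$ does not change sign on any $F_l$ and vanishes a.e. on the rest of $]s_1,s_{n+k}[$. If $D_1^ky,\dots,D_n^ky$ alternate strictly, then $n'=n$, and for each $i$ we have $y^{(k)}D_i^ky>0$ on a subset of $F_i$ of positive measure.*

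**Proof.** For increasing points $\tau_l$, all minors of $(Q_i(\tau_l))$ are nonnegative, and the determinant is positive when each $\tau_i$ is in the support of $Q_i$ (see [4]). By multilinearity this gives (i). It also shows that all minors of $T=(\int_{F_l}|y^{(k)}|Q_i)$ are nonnegative.

Such a matrix does not increase the number of sign changes of a vector. When this number is preserved and the image is nonzero, the sign of the first nonzero entry is preserved too [15, Chapter 3]. Applying this to the vector of the signs of $y^{(k)}$ on the $F_l$ gives (ii). □

### 4.2. Variations and their first integral

**Lemma 4.2.** *Under* (a) *and* (b), *$q$ changes sign at most $N-1$ times in a cell, and a cell contains at most $2N$ endpoints of components of $\{H>0\}$. In particular, there are finitely many components.*

**Proof.** With $N$ sign changes, $q$ would have two divided differences of order $N-1$ of opposite signs in the cell, contrary to (b). By (a), $q$ changes sign in each component. So at most $N-1$ components are contained in a cell. Any other component meeting the cell contains one of its two ends. □

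By continuity, it suffices to bound $H(\theta)$ at a point $\theta$ which is not a node and where $H(\theta)>0$. We number the nodes so that $t_0<\theta<t_1$. Changing the signs of $u,w,q,\varepsilon$ together if necessary, we assume that $u>0$ on the component containing $\theta$. Note that $w$ vanishes at all nodes, by (b).

Cut this component at $\theta$. We obtain finitely many open intervals $\dots<E_{-1}<E_0<E_1<E_2<\cdots$, called *pieces*, numbered so that $\sup E_0=\theta=\inf E_1$. Let $\mathcal V$ be the space of functions $\sigma\in W^{N-1,\infty}_{\rm loc}(\Omega)$ such that
$$\sigma^{(N-1)}=cu,\qquad c=\sum_lc_l1_{E_l},\quad c_l\in\mathbb R .$$
For $\sigma\in\mathcal V$ define
$$\Gamma_\sigma:=cH+\sum_{i=1}^{N-1}(-1)^i\sigma^{(N-1-i)}q^{(i-1)} .$$
This function is locally Lipschitz away from $\theta$, since $H$ vanishes at all other endpoints of pieces. By (a), the derivative of $cH$ is $\sigma^{(N-1)}q$. The derivative of the sum telescopes, and we obtain
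$$\dot\Gamma_\sigma=(-1)^{N-1}\sigma q^{(N-1)},\qquad\Gamma_\sigma(\theta+)-\Gamma_\sigma(\theta-)=(c_1-c_0)H(\theta).\tag{3}$$
By (b), $\dot\Gamma_\sigma\ge0$ where $\varepsilon\sigma\ge0$, and $\dot\Gamma_\sigma\le0$ where $\varepsilon\sigma\le0$.

We say that $\sigma$ is *$\lambda$-small* on $U$ if $U$ is a nonempty open subinterval of a cell and $\int_U|\sigma|\le\lambda|U|^N$. If such an interval is cut at a point, then $\sigma$ is $2^N\lambda$-small on the longer part.

**Lemma 4.3.** *If $\sigma\in\mathcal V$ is $\lambda$-small on $U$, then $|\Gamma_\sigma|\le C\lambda\Pi$ at some point of $U\setminus\{\theta\}$.*

**Proof.** By Lemma 4.2, there is an open interval $U'\subset U$ of length $h\ge|U|/(2N+2)$ containing no endpoint of a piece. Let $U''$ be its middle third. If $y^{(N-1)}$ does not change sign on $U'$, then
$$h^{N-1}\int_{U''}|y^{(N-1)}|+\sum_{i=0}^{N-2}h^{i+1}\sup_{U''}|y^{(i)}|\le C\int_{U'}|y| .$$
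For the first term, multiply by a cutoff function and integrate by parts $N-1$ times. The others then follow from the embedding $W^{N-1,1}\subset C^{N-2}$ and scaling.

This estimate applies to both $\sigma$ and $q$. On $U''$ it gives $|\sigma^{(N-1-i)}|\le C\lambda h^i$ and $|q^{(i-1)}|\le C\Pi h^{-i}$ for $1\le i\le N-1$. It also gives $\int_{U''}|c|H\le\Pi\int_{U''}|cu|\le C\lambda\Pi h$. Hence $\int_{U''}|\Gamma_\sigma|\le C\lambda\Pi h$. □

Set $A:=N^NB$. Let $\kappa=CB\Pi$ be the bound given by Lemma 4.3 for $\lambda=4^NA$. We shall prove that $H(\theta)\le3\kappa$. The next lemma is our source of small intervals.

**Lemma 4.4.** *Let $\sigma\in\mathcal V$ with $c_1\le1$, and let $y$ be a primitive of $\sigma-\dot w$. Let $1\le m\le n$, and let $s_1\le\dots\le s_{n+N}$ be points of $\Omega$ with at most one equality. Assume that:*

(i) *the first order differences of $y$ alternate with last sign $(-1)^{m-1}$, the difference at a double point being $\dot y$;*

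(ii) *there are open intervals $F_1<\dots<F_n$, with $E_1\subset F_{n-m+1}$, on each of which $c$ is constant and $u$ does not change sign, and $u=0$ a.e. on the rest of $]s_1,s_{n+N}[$.*

*Then $|y(s_{i+1})-y(s_i)|\le A(s_{i+1}-s_i)^N$ for some $i$ with $s_i<s_{i+1}$.*

**Proof.** Suppose not. Fix $i$, and let $h$ be the longest of the $N$ steps between $s_i$ and $s_{i+N}$. Since there is no cancellation in (2),
$$|D_i^Ny|>Ah^{N-1}/(Nh)^{N-1}\ge B .$$
Let $Y=y+y_0$, where $y_0^{(N)}=w^{(N)}-u$. Then $Y^{(N)}=(c-1)u$ and $|D_i^Ny_0|\le B/N!$. So the $D_i^NY$ alternate strictly with last sign $(-1)^{m-1}$, and in particular $D^N_{n-m+1}Y>0$. By continuity this persists if a double point is slightly separated within $[s_1,s_{n+N}]$.

By Lemma 4.1(ii), $(c_1-1)u>0$ on a subset of $F_{n-m+1}$ of positive measure. This is impossible, since $c_1\le1$ and $u\ge0$ there. □

### 4.3. A family of oscillating variations

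Let $\mathcal R$ be the set of integers $r\in[-N-1,1]$ with $(-1)^{r+N}=\varepsilon(\theta)$. For $r\in\mathcal R$,
$$\varepsilon=(-1)^{r+N+j}\quad\text{on }]t_j,t_{j+1}[.\tag{4}$$
By *gap $l$* we mean the gap between $E_{l-1}$ and $E_l$. We put $\sup E_{l-1}=-\infty$ if $E_l$ is the first piece, and $\inf E_l=+\infty$ if $E_{l-1}$ is the last. Given $r$, gap $l$ is called

- *early* if $\sup E_{l-1}\le t_{l+r}$;
- *late* if $\inf E_l\ge t_{l+r+N-1}$;
- *regular* if it is neither early nor late.

A gap may be both early and late. If gap $l$ is regular, then $]t_{l+r},t_{l+r+N-1}[$ meets both $E_{l-1}$ and $E_l$. Gap 1 is the point $\theta$. It is late exactly when $r\le-N$, and early exactly when $r\ge0$.

Put $\ell_r=1$ if $r\le-N$; otherwise let $\ell_r$ be the largest $\ell\le0$ such that gap $\ell$ is not regular. Put $m_r=0$ if $r\ge0$; otherwise let $m_r$ be the least $m\ge1$ such that gap $m+1$ is not regular. In this subsection we write $\ell=\ell_r$, $m=m_r$ and $n=m-\ell+1$. The gaps $\ell+1,\dots,m$ are regular, and the gaps $\ell$ and $m+1$ are not.

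*Construction.* Consider the elements of $\mathcal V$ with $c_l=0$ for $l\notin[\ell,m]$, and the $n+N-2$ nodes
$$t_j,\qquad\ell+r<j<m+r+N.\tag{5}$$
These nodes carry $n-1$ divided differences of order $N-1$. Their B-splines have supports $]t_{l+r},t_{l+r+N-1}[$, $\ell<l\le m$. By Lemma 4.1(i), every maximal minor of the $(n-1)\times n$ matrix $(\int_{E_l}|u|Q_i)$ is positive.

Since $\mathcal V$ contains the polynomials of degree at most $N-2$, arbitrary values at the nodes (5) can be interpolated by such elements. Those that vanish at the nodes (5) form a line. By Cramer's rule, for a nonzero element of this line the signs of $cu$ on $E_\ell,\dots,E_m$ alternate strictly. Let $\sigma_r$ be the element with $c_1-c_0=1$. Then
$$0\le c_1\le1,\qquad cu\text{ has the sign }(-1)^{l-1}\text{ on }E_l,\quad\ell\le l\le m.\tag{6}$$

*Sign.* Let $t\in\,]t_j,t_{j+1}[$, with $\ell+r\le j<m+r+N$, and suppose $\sigma_r(t)\ne0$. By adding a small multiple of an interpolant, we make the values at $t$ and at the nodes (5), taken in increasing order, alternate strictly. This can be done without changing the sign at $t$ or the signs of $cu$. By (2) and Lemma 4.1(ii), the last value has the sign $(-1)^{m-1}$. Exactly $m+r+N-1-j$ of the nodes (5) lie to the right of $t$. So $\sigma_r(t)$ has the sign $(-1)^{r+N+j}=\varepsilon(t)$.

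*Ends.* If gap $m+1$ is early, then to the right of $E_m$ the function $\sigma_r$ is a polynomial of degree at most $N-2$ with the zeros $t_{m+r+1},\dots,t_{m+r+N-1}$. It therefore vanishes there, and we put $\beta_r=\sup\Omega$. Otherwise the gap is late. We then call the right end *free* and put
$$\beta_r=t_{m+r+N}\le\inf E_{m+1}.$$
In the same way, if gap $\ell$ is late, then $\sigma_r$ vanishes to the left of $E_\ell$, and we put $\alpha_r=\inf\Omega$. Otherwise we call the left end *free* and put
$$\alpha_r=t_{\ell+r}\ge\sup E_{\ell-1}.$$
A free right end requires $m\ge1$, and a free left end requires $\ell\le0$.

In all cases $\varepsilon\sigma_r\ge0$ on $]\alpha_r,\beta_r[$. By (3), the function $\Gamma_r:=\Gamma_{\sigma_r}$ satisfies
$$\Gamma_r\text{ is nondecreasing on }]\alpha_r,\beta_r[\,\setminus\{\theta\},\qquad\Gamma_r(\theta+)-\Gamma_r(\theta-)=H(\theta).\tag{7}$$

We call $r$ *left-small* (resp. *right-small*) if $\sigma_r$ is $2^NA$-small on a subinterval of $]\alpha_r,\beta_r[$ lying to the left (resp. right) of $\theta$.

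**Lemma 4.5.** *Every $r\in\mathcal R$ is left-small or right-small. The least element of $\mathcal R$ is left-small and the greatest is right-small.*

**Proof.** If the left end is not free, then $\sigma_r$ vanishes near $\inf\Omega$, so $r$ is left-small. This is the case when $r\le-N$. Similarly $r$ is right-small if the right end is not free, which is the case when $r\ge0$.

If both ends are free, we apply Lemma 4.4 to $\sigma_r$, the $n+N$ nodes in $[\alpha_r,\beta_r]$, and the intervals $E_\ell,\dots,E_m$. Since $w$ vanishes at the nodes, the increments of $y$ are the integrals of $\sigma_r$ over the cells. By (4) they alternate with last sign $(-1)^{m-1}$. So $\sigma_r$ is $A$-small on one of these cells, which we cut at $\theta$ if necessary. □

### 4.4. Conclusion

If some $r$ is both left-small and right-small, Lemma 4.3 and (7) give $H(\theta)\le2\kappa$. Otherwise, by Lemma 4.5, there are $r$ and $r'=r+2$ in $\mathcal R$ such that $r$ is only left-small and $r'$ is only right-small. Then the right end of $r$ and the left end of $r'$ are free. From now on we write
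$$m=m_r\ge1,\quad\ell=\ell_{r'}\le0,\quad n=m-\ell,\quad\alpha=\alpha_{r'}=t_{\ell+r+2},\quad\beta=\beta_r=t_{m+r+N}.$$

A gap which is early for $r$ is early for $r'$. Hence, if the left end of $r$ is free, then $\ell_r\le\ell$. In all cases we get $\alpha_r<\alpha$, and symmetrically $\beta<\beta_{r'}$. So $\varepsilon\sigma_r\ge0$ and $\varepsilon\sigma_{r'}\ge0$ on $]\alpha,\beta[$, and $\sigma_r(\alpha)=\sigma_{r'}(\beta)=0$.

Let $\delta:=\sigma_r-\sigma_{r'}$. It vanishes at the $n+N-3$ nodes of $]\alpha,\beta[$, and by (6) its coefficients satisfy $c_0=c_1\le1$. Only the pieces $E_\ell,\dots,E_m$ can meet $]\alpha,\beta[$. Joining $E_0$ and $E_1$ again, we obtain $n$ intervals $F_1<\dots<F_n$ on which the coefficient of $\delta$ is constant, with $E_1\subset F_{n-m+1}$.

**Lemma 4.6.** *There is $s\in[\alpha,\beta]$ such that $\varepsilon\delta\le0$ on $]\alpha,s[$ and $\varepsilon\delta\ge0$ on $]s,\beta[$.*

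**Proof.** If $r'=1$, then gap 0 is early for $r'$, so $\ell=0$ and $\alpha=t_1$. Since $\sigma_{r'}$ vanishes to the right of $\theta$, we can take $s=\alpha$. Assume from now on that $r'\le0$.

We first show that $\sigma_{r'}(\alpha)\ne0$. The interval $]t_{l+r'},t_{l+r'+N-1}[$ meets $E_l$ for $\ell<l\le m_{r'}$, by regularity. It also does so for $l=\ell$. Indeed, gap $\ell$ is not late for $r'$, and $\sup E_\ell>t_{\ell+r'}$. The last inequality follows from the regularity of gap $\ell+1$ if $\ell<0$, and from $\theta>t_0\ge t_{r'}$ if $\ell=0$. If $\sigma_{r'}(\alpha)$ were zero, Lemma 4.1(i) would force all the coefficients of $\sigma_{r'}$ to vanish. Hence $\sigma_{r'}(\alpha)\neq0$, and $\varepsilon\delta<0$ immediately to the right of $\alpha$.

Next, arbitrary values at the nodes of $]\alpha,\beta[$ can be interpolated by an element of $\mathcal V$ with $c_0=c_1=0$. For $n\le2$ a polynomial suffices. For $n>2$, the relevant B-splines have supports $]t_j,t_{j+N-1}[$, $\ell+r+3\le j\le m+r$. If $j\le r+1$, this support meets $E_{j-r-2}$, by regularity for $r'$. If $j\ge r+2$, it meets $E_{j-r}$, by regularity for $r$. These pieces are in increasing order and differ from $E_0$ and $E_1$, so Lemma 4.1(i) applies.

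If the lemma were false, $\varepsilon\delta$ would have the signs $-,+,-$ at three successive points of $]\alpha,\beta[$ which are not nodes. Add to $\delta$ a small multiple of an interpolant as above, so that the values at these three points and at the $n+N-3$ nodes alternate strictly. We obtain $n+1$ strictly alternating divided differences of order $N-1$, but only $n$ intervals $F_i$. This contradicts Lemma 4.1(ii). □

**Lemma 4.7.** *$\Gamma_\delta$ extends continuously to $\theta$, and $\Gamma_\delta(s)\le\kappa$.*

**Proof.** By (3) and Lemma 4.6, $\Gamma_\delta$ has no jump and attains its minimum over $[\alpha,\beta]$ at $s$. By Lemma 4.3, it is enough to show that $\delta$ is $A$-small on a subinterval of $]\alpha,\beta[$.

We apply Lemma 4.4 to $\delta$, the intervals $F_i$, and the $n+N$ points consisting of the nodes of $[\alpha,\beta]$ together with $s$. Recall that $w=0$ at the nodes and $\varepsilon w\ge0$. The increment of $y$ over a step of positive length therefore has the weak sign of $-\varepsilon$ to the left of $s$, and of $\varepsilon$ to the right of $s$. Its modulus is at least the integral of $|\delta|$ over the step.

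If $s$ is a node, it is a double point. Put $\eta=\varepsilon(s+)$. The adjacent increments have the weak sign $\eta$. We have $\eta\dot w(s)\ge0$. We also have $\eta\delta(s)\le0$, because $\delta(s)$ is $0$ at an interior node, $-\sigma_{r'}(\alpha)$ at $\alpha$, and $\sigma_r(\beta)$ at $\beta$. Hence $\eta\dot y(s)\le0$.

In all cases the first order differences alternate with last sign $\varepsilon(\beta-)=(-1)^{m-1}$. Lemma 4.4 gives the required interval. □

We can now finish the proof. Suppose first that $s\le\theta$. Since $r'$ is right-small, we have $\alpha<\theta<\beta_{r'}$ and $\Gamma_{r'}(\theta+)\le\kappa$. Since $r$ is left-small, $\sigma_r$ is $4^NA$-small on an interval $U\subset\,]\alpha_r,\beta[$ lying to the left of $\theta$ and on one side of $s$.

- If $U$ is to the right of $s$, then $|\sigma_{r'}|\le|\sigma_r|$ on $U$. By Lemma 4.3 and (7), $\Gamma_{r'}(\theta-)\ge-\kappa$.
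- If $U$ is to the left of $s$, then $\Gamma_r(s-)\ge-\kappa$. By Lemma 4.7,
$$\Gamma_{r'}(\theta-)\ge\Gamma_{r'}(s-)=\Gamma_r(s-)-\Gamma_\delta(s)\ge-2\kappa .$$

In both cases (7) gives $H(\theta)\le3\kappa$.

Suppose now that $s>\theta$. Then $\Gamma_r(\theta-)\ge-\kappa$. The function $\sigma_{r'}$ is $4^NA$-small on an interval $U\subset\,]\alpha,\beta_{r'}[$ lying to the right of $\theta$ and on one side of $s$. If $U$ is to the left of $s$, then $|\sigma_r|\le|\sigma_{r'}|$ on $U$, so $\Gamma_r(\theta+)\le\kappa$. Otherwise
$$\Gamma_r(\theta+)\le\Gamma_r(s)=\Gamma_{r'}(s)+\Gamma_\delta(s)\le2\kappa .$$
Again $H(\theta)\le3\kappa$, and Theorem 3.1 is proved. □

## 5. Proof of Theorem 3.2

In this section a *constant* is a number depending only on $\Lambda,N,a,b,M$ and on any argument displayed. Statements about the index $k$ hold for $k$ large; how large may depend on $z$.

### 5.1. An auxiliary problem $(\mathrm{CV}_k)$

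Let $\Delta=[a-1,b+1]$. We extend $\Lambda$ by $\Lambda(a,\cdot)$ for $t<a$ and by $\Lambda(b,\cdot)$ for $t>b$. We extend $g$ and $z$ by their common Taylor polynomials of degree $N-1$ at $a$ and $b$. By (L), $\|z\|_{W^{N,1}(\Delta)}$ is bounded by a constant.

By the de la Vallée-Poussin theorem, there is a convex superlinear $\Phi:\mathbb R\to[0,\infty[$ with $\Phi(0)=0$ and $\int\Phi(z^{(N)})<\infty$. Choose smooth functions $\psi_k,\varphi_k$ such that $\min(g,z)-\psi_k$ and $\varphi_k-\max(g,z)$ take values in $[1/k,2/k]$ on $\Delta$. Set
$$\Lambda_k:=\Lambda+(x_0-z(t))^2+\tfrac1k\Phi(\xi),\qquad V_k(t,x_0):=k(\psi_k(t)-x_0)_+^2+k(x_0-\varphi_k(t))_+^2 .$$
The auxiliary problem has no constraints and free end data:
$$(\mathrm{CV}_k)\qquad\text{Minimize }\int_\Delta\big(\Lambda_k[x]+V_k(t,x)\big)\,\mathrm dt\ \text{ over }x\in W^{N,1}(\Delta).$$
The direct method gives a minimizer $x_k$. Comparison with $z$ yields
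$$\int_\Delta\big(\Lambda_k[x_k]+V_k(t,x_k)\big)\le\int_\Delta\Lambda[z]+\frac1k\int_\Delta\Phi(z^{(N)}).\tag{8}$$
So $\int_\Delta\Lambda[x_k]$, $\|x_k\|_{W^{N,1}}$ and $\|\mathbf x_k\|_\infty$ are bounded by a constant.

We use [1, Corollary 3.7(i)] in the following form. Let a real valued Borel Lagrangian be superlinear and bounded on bounded sets, and let $x$ be a $W^{N,1}$ minimizer. Freeze the last two variables at $(x^{(N-1)}(t),\lambda x^{(N)}(t))$, $\lambda>0$. Suppose that the resulting function is Lipschitz on a ball of fixed radius about $(t,x(t),\dots,x^{(N-2)}(t))$, with a Lipschitz constant which is measurable in $(t,\lambda)$ and integrable in $t$ for $\lambda=1$. Then $x\in W^{N,\infty}$.

By Remark 2.1 this applies to $(\mathrm{CV}_k)$. Hence $u:=x_k^{(N)}$ is bounded. Our task is to bound it by a constant.

### 5.2. Application of the maximum principle

We regard $(\mathrm{CV}_k)$ as an autonomous control problem with state $(t,X)$. The control ranges over a compact interval containing the essential range of $u$ in its interior. We apply the nonsmooth maximum principle, including the constancy of the Hamiltonian ([7, Theorem 22.26]; see also [18, Chapter 6]). Since the final state is free, it holds in normal form.

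We obtain Lipschitz arcs $p_t,p_0,\dots,p_{N-1}$, with $p_0,\dots,p_{N-1}$ vanishing at both ends of $\Delta$, and a measurable selection $(d_t,d_0,\dots,d_{N-1})$ of $\partial^C_{(t,X)}\Lambda_k$ along $x_k$. With $p:=p_{N-1}$, they satisfy a.e.
$$\dot p_t=d_t+\partial_tV_k,\qquad\dot p_0=d_0+\partial_{x_0}V_k,\qquad\dot p_j=d_j-p_{j-1}\quad(1\le j\le N-1),$$
$$p\in\partial_\xi\Lambda_k(t,\mathbf x_k,u),\qquad p_t+\sum_{j=0}^{N-2}p_jx_k^{(j+1)}+pu-\Lambda_k[x_k]-V_k=\text{const}.$$
Thus the energy $pu-\Lambda_k[x_k]$ agrees a.e. with a Lipschitz function $\mathcal E$. Differentiating the last identity gives the Du Bois-Reymond equation
$$\dot{\mathcal E}=-p_{N-2}u-d_t-\sum_{j=0}^{N-2}d_jx_k^{(j+1)} .$$
It does not contain $d_{N-1}$. By (S) and (8), the functions $d_t,d_0,\dots,d_{N-2}$ are bounded in $L^1$ by a constant.

Put $\omega_{-1}=0$ and $\omega_j(t)=\int_{a-1}^t(d_j-\omega_{j-1})$ for $0\le j\le N-2$. These functions are bounded by a constant. With $q:=\omega_{N-2}-p_{N-2}$ we get
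$$\dot{\mathcal E}=uq+e,\qquad\|e\|_{L^1}\le C_1,\qquad q^{(N-1)}=(-1)^{N-1}\partial_{x_0}V_k(t,x_k),\tag{9}$$
where $C_1$ is a constant. At the ends of $\Delta$, the values of $q,\dots,q^{(N-2)}$ are those of $\pm\omega_{N-2},\dots,\pm\omega_0$, so they too are bounded by a constant.

We record three inequalities, valid a.e.

(E1) $\mathcal E\le pu-1$, since $\Lambda_k\ge1$.

(E2) For each $\lambda$ there is a constant $\rho(\lambda)\ge1$ such that $\mathcal E\le\lambda$ implies $|u|\le\rho(\lambda)$. This follows from (G), because $\Phi/k$ contributes a nonnegative term to $\mathcal E$ and $(x_k-z)^2$ is bounded.

(E3) For each $R\ge1$ there is a constant $D(R)$ such that, for $k$ large,
$$R|p|\le\mathcal E+D(R),\qquad\text{and}\qquad|u|\le R\ \Rightarrow\ |p|+|\dot p-q|\le D(R).$$
The first inequality holds because $\mathcal E\ge p\xi-\Lambda_k(t,\mathbf x_k,\xi)$ for $\xi=\pm R$. The second follows from (L) and $\dot p-q=d_{N-1}-\omega_{N-2}$. In both we take $k$ so large that $\Phi/k$ is 1-Lipschitz on $[-R-1,R+1]$. Only two values of $R$ will be used.

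### 5.3. The uniform bound

Define
$$H(t):=\Big(\mathcal E(t)-\int_{a-1}^te-C_1\Big)_+,\qquad v:=u\,1_{\{H>0\}} .$$
Then $\mathcal E\le H+2C_1$ everywhere, and $H\le\mathcal E$ on $\{H>0\}$. We check the hypotheses of Theorem 3.1 on $\Omega=\,]a-3,b+3[$, with $v$ in the role of $u$.

*Hypothesis* (a). By (9), $\dot H=vq$. By (E1) and continuity, $\mathcal E\le|p|\,\|u\|_\infty-1$ everywhere. So $H$ vanishes near every zero of $p$, and in particular near the ends of $\Delta$. We extend $H$ and $v$ by zero. On a component of $\{H>0\}$, the function $p$ has no zero and $pu>0$. Hence $v$ has a constant strict sign there.

*Hypothesis* (b). Let $\eta\in\,]0,1/k[$ be a regular value of $x_k-g$, and put $w=x_k-g-\eta$. This function has finitely many zeros in $\Delta$. We extend $w$ by its Taylor polynomials of degree $N-1$ at the ends of $\Delta$, multiplied by a fixed nonnegative cutoff function equal to 1 on $\Delta$ and to 0 outside $]a-2,b+2[$. We extend $q$ by its Taylor polynomials of degree $N-2$.

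Since $w$ changes sign finitely often and vanishes near the ends of $\Omega$, we can choose nodes, accumulating only at these ends, and a sign function with $\varepsilon w\ge0$. Where $\partial_{x_0}V_k>0$ we have $x_k>g+1/k$, hence $w>0$. Where $\partial_{x_0}V_k<0$ we have $w<0$. By (9), hypothesis (b) holds.

*Hypothesis* (c). On $\Delta$ we have $|w^{(N)}-v|\le M+\rho(2C_1)$, by (E2). Outside $\Delta$, $w^{(N)}$ and $q$ are bounded by a constant. So we may take for $B$ a constant. Fix
$$R:=1+6NC_NB,\qquad\lambda:=RD(R),\qquad R':=\rho(\lambda+2C_1).$$
By (E1) and (E3),
$$H\le\|p\|_\infty|v|,\qquad\|p\|_\infty\le\big(\|H\|_\infty+2C_1+D(R)\big)/R .$$

It remains to estimate $\int|q|$ over a cell. By Lemma 4.2, the part of the cell lying in $\Delta$ splits into at most $3N$ intervals on which $q$ does not change sign and $H$ is monotone. Each of these consists of an interval where $H>\lambda$ and an interval where $H\le\lambda$, either of which may be empty.

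On the first, $pu>RD(R)$, so $|u|>R$ by (E3). Hence $|q|\le|\dot H|/R$, and the integral of $|q|$ is at most $\|H\|_\infty/R$. On the second, $|u|\le R'$. There (E3) gives
$$\int|q|=\Big|\int\dot p-\int(\dot p-q)\Big|\le(2+|\Delta|)D(R').$$

So (c) holds with $\Pi=3N\|H\|_\infty/R+C_2$, where $C_2$ is a constant. Theorem 3.1 now yields
$$\|H\|_\infty\le\tfrac12\|H\|_\infty+C_NBC_2 .$$
Since $H$ is bounded, $\|H\|_\infty\le2C_NBC_2$. By (E2),
$$\|x_k^{(N)}\|_\infty\le R_0:=\rho(2C_NBC_2+2C_1).$$

### 5.4. Compactness argument

Along a subsequence, $x_k\to x$ in $C^{N-1}(\Delta)$ and $x_k^{(N)}\to x^{(N)}$ weakly\* in $L^\infty$, with $\|x^{(N)}\|_\infty\le R_0$. Since $\int V_k(t,x_k)$ is bounded, $x$ lies between $g$ and $z$. In particular $x=z$ outside $[a,b]$, so $x$ has the required end data. By convexity in $\xi$ we may pass to the lower limit in (8):
$$\int_\Delta\Lambda[x]+\int_\Delta(x-z)^2\le\int_\Delta\Lambda[z].$$
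The integrals over $\Delta\setminus[a,b]$ cancel, and (1) follows. □

## 6. Proofs of Theorem 3.3 and Corollary 3.4

**Proof of Theorem 3.3(i) under (G).** We have $I(x_*)\le I(g)$, and $I(g)$ is bounded in terms of $M$. Apply Theorem 3.2 with $z=x_*$. The resulting arc $x$ is admissible, because each $K(t)$ is an interval. Hence $I(x)\ge I(x_*)$, and (1) forces $x=x_*$. □

**Proof of Theorem 3.3(i) under (C).** Let $\bar\Lambda$ be the convex envelope of $\Lambda$ in $\xi$. By (C), when $(t,X,\xi)$ ranges over a bounded set,
$$\bar\Lambda(t,X,\xi)=\min\big\{\lambda\Lambda(t,X,\xi_1)+(1-\lambda)\Lambda(t,X,\xi_2):\ \lambda\in[0,1],\ \lambda\xi_1+(1-\lambda)\xi_2=\xi\big\},\tag{10}$$
and $\xi_1,\xi_2$ may be restricted to a bounded set. It follows that $\bar\Lambda$ satisfies (L). It inherits (S), in the form given in Remark 2.1, and (C). By Remark 2.2 it satisfies (G).

Apply Theorem 3.2 to $\bar\Lambda$ and $z=x_*$. It suffices to show that the resulting admissible arc $x$ equals $x_*$. Suppose that the open set $O=\{x\ne x_*\}$ is not empty. Outside $O$, all derivatives of $x$ and $x_*$ up to order $N$ agree a.e. So (1) gives
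$$\int_O\bar\Lambda[x]+\int_{[a,b]\setminus O}\Lambda[x]<I(x_*).\tag{11}$$

Let $U$ be a finite union of open intervals with $\overline U\subset O$. Take $\chi\in C_c^\infty(O)$ with $\chi(x_*-x)\ge0$ and $\chi\ne0$ on $\overline U$. For small $\eta>0$, the arc $y=x+\eta\chi$ lies between $x$ and $x_*$, strictly so on $\overline U$.

Choose bounded measurable $\lambda,\xi_1,\xi_2$ attaining (10) along $y$, and partition $U$ into short intervals. By Lyapunov's convexity theorem, on each of them there is a measurable $v(t)\in\{\xi_1(t),\xi_2(t)\}$ such that
$$\int t^iv=\int t^iy^{(N)}\quad(0\le i<N),\qquad\int\Lambda(t,\mathbf y,v)=\int\bar\Lambda[y].$$
Replacing $y^{(N)}$ by $v$ on $U$ produces arcs which equal $y$ outside $U$, are bounded in $W^{N,\infty}$, and tend to $y$ in $C^{N-1}$ as the mesh tends to zero. They are eventually admissible. Hence
$$I(x_*)\le\int_U\bar\Lambda[y]+\int_{[a,b]\setminus U}\Lambda[y].$$
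Let $\eta\to0$ and then $|O\setminus U|\to0$. Since $x^{(N)}$ is bounded, we contradict (11). □

**Proof of Theorem 3.3(ii).** One inclusion holds because $x_*$ is admissible. For the other, let $g$ be admissible, let $\bar t\notin\mathcal T(g)$, and put $w=x_*-g$.

Almost every $\tau\in\,]a,b[$ is a Lebesgue point of $w^{(N)}$ at which either $\mathbf w(\tau)=0$ or $w(\tau)\ne0$. For such $\tau$ there is $f_\tau\in W^{N,\infty}$, supported as close to $\tau$ as we wish, which lies between $0$ and $w$ and has the same derivatives as $w$ at $\tau$ up to order $N-1$. If $\mathbf w(\tau)=0$, take $f_\tau=0$. If $w(\tau)>0$, let $P$ be the Taylor polynomial of $w$ of degree $N-1$ at $\tau$. For large $C$ we have $0\le P-C|t-\tau|^N\le w$ near $\tau$, and we multiply this function by a cutoff. The case $w(\tau)<0$ is symmetric.

Choose two such points $a'<\bar t<b'$ with $g\in W^{N,\infty}([a',b'])$, and take $f_{a'},f_{b'}$ with disjoint supports. If $\bar t=a$, take instead $a'=a$ and $f_{a'}=0$, and similarly if $\bar t=b$. The restriction of $x_*$ to $[a',b']$ is a minimizer for its own end data. The arc $g+f_{a'}+f_{b'}$ is admissible for that problem and belongs to $W^{N,\infty}([a',b'])$. By (i), $\bar t\notin\mathcal T(x_*)$. □

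**Proof of Corollary 3.4.** By Theorem 3.2, any minimizing sequence can be replaced by an admissible minimizing sequence bounded in $W^{N,\infty}$. A weak\* limit of a subsequence is admissible, because the sets $K(t)$ are closed. It is a minimizer by lower semicontinuity. The remaining assertions follow from Theorem 3.3(i). □
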